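\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sL}{\mathscr L}
\newcommand{\sA}{\mathscr A}
\newcommand{\sG}{\mathscr G}
\newcommand{\sN}{\mathscr N}
\newcommand{\bC}{\mathbf C}
\newcommand{\bd}{\mathbf d}
\newcommand{\Wd}{\mathcal W_{\mathbf d}}
\newcommand{\Lip}{\operatorname{Lip}(\mathbf d)}
\newcommand{\dif}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Convergence rate of EM schemes by the maximum principle]
{A maximum principle proof of the $\mathcal W_{\mathbf d}$-convergence rate of
EM schemes for invariant measures of stable SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

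\begin{abstract}
By constructing approximate solutions of the nonlocal Stein/Poisson equation with
the maximum principle, we give a short proof of the Wasserstein bounds of Chen, Xu,
Zhang and Zhang for the invariant measure of the Euler--Maruyama scheme with
multiplicative $\alpha$-stable noise and $\gamma$-H\"older coefficients. The proof
uses no heat kernel estimate, exponential ergodicity theorem or Wasserstein
contraction theorem. It also removes the restriction $\alpha>\frac12$, and for
$\alpha\le1$ it raises the exponent from $\gamma\wedge(2\alpha-1-\eps)$ to
$\gamma\wedge(\alpha-\eps)$.
\end{abstract}

\maketitle

\section{Introduction}

A heavy-tailed distribution can be sampled by simulating an ergodic stochastic
differential equation (SDE) with stable noise for a long time. The simulation uses
a positive step size, so it settles at a slightly different equilibrium. This paper
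concerns the size of that bias for
\begin{equation}\label{sde}
\dif X_t=b(X_t)\dif t+\sigma(X_{t-})\dif L_t .
\end{equation}
Here $\alpha\in(0,2)$, and $L$ is the symmetric $\alpha$-stable process in $\R^d$
with L\'evy measure $|z|^{-d-\alpha}\dif z$. The standing assumption is that of
\cite{CXZZ}.
\begin{enumerate}
\item[$(\mathbf H^\gamma)$] There are $\gamma\in((1-\alpha)_+,1]$ and $\kappa_0>1$
such that, for all $x,y,z\in\R^d$,
\begin{gather*}
\kappa_0^{-1}|z|\le|\sigma(x)z|\le\kappa_0|z|,\qquad
\|\sigma(x)-\sigma(y)\|\le\kappa_0|x-y|^\gamma,\\
|b(0)|\le\kappa_0,\qquad |b(x)-b(y)|\le\kappa_0\big(|x-y|^\gamma+|x-y|\big).
\end{gather*}
\end{enumerate}
For some $\kappa_1,\kappa_2>0$, the drift will satisfy either the dissipativity
condition
\begin{equation}\label{dis}
x\cdot b(x)\le-\kappa_1|x|^2+\kappa_2,\qquad x\in\R^d,
\end{equation}
or the monotonicity condition
\begin{equation}\label{mon}
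(x-y)\cdot(b(x)-b(y))\le-\kappa_1|x-y|^2+\kappa_2,\qquad x,y\in\R^d.
\end{equation}
Taking $y=0$ shows that \eqref{mon} implies \eqref{dis} with other constants.

Under $(\mathbf H^\gamma)$ and \eqref{dis}, equation \eqref{sde} is weakly well
posed and has exactly one invariant probability measure $\mu$ (see
\cite{CZZ21,ZZ23}). These facts serve only to define $\mu$. The Euler--Maruyama
(EM) scheme with step $\eta\in(0,1)$ is the Markov chain
\begin{equation}\label{em}
Y_{k+1}=Y_k+\eta b(Y_k)+\sigma(Y_k)\big(L_{(k+1)\eta}-L_{k\eta}\big).
\end{equation}
For small $\eta$ it too has exactly one invariant probability measure $\mu_\eta$
(Lemma \ref{moments}).

\subsection{Main results}

For a distance $\bd$ on $\R^d$, let $\Wd(\mu,\mu_\eta)$ be the infimum of
$\E\,\bd(X,Y)$ over all pairs with $X\sim\mu$ and $Y\sim\mu_\eta$. Let $\Lip$ be the
set of \emph{bounded} functions $g$ with $|g(x)-g(y)|\le\bd(x,y)$. For the two
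distances considered below, Kantorovich--Rubinstein duality \cite{V09} gives
\begin{equation}\label{dual}
\Wd(\mu,\mu_\eta)=\sup_{g\in\Lip}|\mu_\eta(\bar g)|,\qquad \bar g:=g-\mu(g).
\end{equation}
Bounded $g$ suffice, by truncation and the moment bounds of Lemma \ref{moments}.

Put $\delta^{(2)}_zf(y):=f(y+z)+f(y-z)-2f(y)$. After a linear change of variable in
the jump integral, the generator of \eqref{sde} is $\sL f(x)=\sL_xf(x)$, where
\begin{gather*}
\sL_xf(y):=b(x)\cdot\nabla f(y)+\sA_xf(y),\\
\sA_xf(y):=\frac12\int_{\R^d}\delta^{(2)}_zf(y)\frac{k(x,z)}{|z|^{d+\alpha}}\dif z,
\qquad
k(x,z):=\frac{(|z|/|\sigma(x)^{-1}z|)^{d+\alpha}}{|\det\sigma(x)|}.
\end{gather*}
One step of \eqref{em} from $x$ runs the L\'evy process with generator $\sL_x$ for
time $\eta$. Stein's method therefore asks for a solution of the Stein/Poisson
equation
\begin{equation}\label{stein}
\sL f=-\bar g
\end{equation}
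and for a bound on $\sL_xf(y)-\sL_yf(y)$. This difference involves $f$ only through
\begin{equation}\label{defN}
\sN f(y):=|\nabla f(y)|+\int_{\R^d}\frac{|\delta^{(2)}_zf(y)|}{|z|^{d+\alpha}}\dif z .
\end{equation}
The same difference is the error made in mollifying \eqref{stein}. As a result, an
estimate for $\sN f$ closes on itself, and no finer regularity is needed.

Write $\Theta:=(d,\alpha,\gamma,\kappa_0,\kappa_1,\kappa_2)$.

\begin{theorem}\label{main}
Let $\alpha\in(1,2)$ and $\bd(x,y)=|x-y|$, and assume $(\mathbf H^1)$ and
\eqref{mon}. There exist $\eta_0,C>0$, depending only on $\Theta$, for which
\[
\Wd(\mu,\mu_\eta)\le C\eta^{1/\alpha},\qquad \eta\in(0,\eta_0).
\]
\end{theorem}

\begin{theorem}\label{main1}
Let $\alpha\in(0,2)$ and $\bd(x,y)=|x-y|^\gamma\wedge1$, and assume
$(\mathbf H^\gamma)$ and \eqref{dis}. Given $\eps\in(0,\alpha)$, there exist
$\eta_0=\eta_0(\Theta)>0$ and $C=C(\Theta,\eps)>0$ such that, for
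$\eta\in(0,\eta_0)$,
\[
\Wd(\mu,\mu_\eta)\le
\begin{cases}
C\eta^{\gamma/\alpha},&\alpha\in(1,2),\\
C\eta^{\gamma\wedge(\alpha-\eps)},&\alpha\in(0,1].
\end{cases}
\]
\end{theorem}

\begin{remark}
Theorem \ref{main} is \cite[Theorem 1.1]{CXZZ}. Theorem \ref{main1} contains
\cite[Theorem 1.2]{CXZZ}, which assumes $\alpha>\frac12$ and has the exponent
$\gamma\wedge(2\alpha-1-\eps)\le\gamma\wedge(\alpha-\eps)$ when $\alpha\le1$. The
range $\alpha\le\frac12$ is left open in \cite[Remark 1.3]{CXZZ}. We do not claim
that the rates are optimal.
\end{remark}

\subsection{Related work and the novelty}

The use of a Poisson equation to compare invariant measures of an SDE and of its
discretization is developed in \cite{MST10,FSX19}. For additive stable noise with
$\alpha>1$ and a smoother drift, Chen, Deng, Schilling and Xu \cite{CDSX23}
obtained the rate $\eta^{1-\eps}$ by Malliavin calculus.

The closest work is that of Chen, Xu, Zhang and Zhang \cite{CXZZ}, which contains
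the only earlier proof of their two theorems that we know. They solve \eqref{stein}
by integrating the semigroup in time. Their argument rests on three substantial
results: two-sided and derivative estimates for the heat kernel \cite{MZ22},
exponential ergodicity \cite{ZZ23}, and exponential decay of Lipschitz norms proved
by coupling \cite{LW20}. From these they derive higher regularity of the semigroup
for short and long times, separately for each theorem, using Duhamel commutator
formulas, Riesz potentials, weighted H\"older spaces and Volterra inequalities.

We replace all of this by two applications of one elementary inequality,
\eqref{mp} below, which bounds the generator at a maximum point. Applied to
$u(x)-u(y)$, it controls the oscillation of a resolvent solution $u$. Applied to
the dyadic blocks of $u$, it controls $\sN u$. The same argument covers both
theorems and all $\alpha$. Since \eqref{stein} need only hold up to a small error,
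we work with $C^2$ functions throughout, and the only regularity theorem we quote
is the classical one for the Laplacian. We do not recover the logarithmically
weighted H\"older estimates of \cite{CXZZ} for the exact solution, which the rates
do not require.

Both applications have precedents. Doubling of variables is a standard device for
viscosity solutions \cite{IL90}. Porretta \cite{P22} combined it with Lyapunov
weights for L\'evy operators, and the resulting oscillation bounds are related to
Harris' theorem in the form of \cite{HM11}. The maximum principle for dyadic blocks
is due to Wang and Zhang \cite{WZ11}. Together with a commutator bound, it gives
Schauder estimates for nonlocal equations with drift in \cite{ZZ18,LZ22,LZ26}. The
weighted version needed here has a direct proof, in the spirit of Constantin and
Vicol \cite{CV12}, which we include.

In Section \ref{sec3}, the decomposition \eqref{defD} and the separate treatment of
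large noise increments follow \cite{CXZZ}. The better rate for $\alpha<1$ comes
from a new step: we use a Lipschitz cutoff in place of an indicator, and
stationarity then moves the one-step increment from $f$ onto the cutoff.

\subsection{Organization and notations}

Section \ref{sec2} constructs approximate solutions of \eqref{stein}, and Section
\ref{sec3} deduces the two theorems. Appendix \ref{app} contains the standard
moment bounds for $\mu$ and $\mu_\eta$.

We write $A\lesssim B$ for $A\le CB$. Unless stated otherwise, the positive
constants $c,C$ depend only on $\Theta$ and on the exponents $m,p,\eps$. They never
depend on $g$ or on the parameters $\lambda,n,j,\delta,\eta$. The closed ball of
radius $r$ about $0$ is $B_r$. The spaces $\bC^s$ are the usual H\"older spaces of
bounded functions on $\R^d$; for integer $s$, the derivatives up to order $s$ are
bounded and continuous. Finally,
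\[
\omega(z):=|z|^\gamma+|z|,\qquad \rho_p(x):=(1+|x|^2)^{p/2}.
\]
We freely use $|b|\lesssim\rho_1$ and, for $p\in[0,2]$,
\[
\rho_p(x+y)\lesssim\rho_p(x)\rho_p(y),\qquad
|\nabla\rho_p|\lesssim\rho_{p-1},\qquad|\nabla^2\rho_p|\lesssim\rho_{p-2}.
\]

\section{Approximate solvability of nonlocal Stein/Poisson equations}\label{sec2}

Fix $m\in(0,\alpha\wedge1)$. We treat two cases together.
\begin{itemize}
\item \emph{Case 1} is the setting of Theorem \ref{main}. Here we put $\ell:=1$.
\item \emph{Case 2} is the setting of Theorem \ref{main1}. Here we put $\ell:=m$.
\end{itemize}
In both cases $m\le\ell\le1$ and $\ell<\alpha$. We also fix $g\in\Lip$, so that
$|g(x)-g(y)|\le|x-y|^\gamma$.

\subsection{The regularized equation}

The kernel $k(x,z)$ is a smooth positive function of $(\sigma(x),z/|z|)$, and
$\sigma(x)$ stays in a compact set of invertible matrices. Hence $c\le k\le C$ and
$|k(x,z)-k(y,z)|\lesssim|x-y|^\gamma$. It follows that
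\begin{equation}\label{freeze}
|\sL_xf(y)-\sL_yf(y)|\lesssim\omega(x-y)\,\sN f(y),\qquad
|\sL_xf(y)|\lesssim\rho_1(x)\,\sN f(y).
\end{equation}
For $p\in(0,\alpha)$ we have $|\delta^{(2)}_z\rho_p(y)|\lesssim|z|^2\wedge|z|^p$.
Indeed, use Taylor's formula if $|z|\le1\vee\frac{|y|}2$, and bound each of the
three terms otherwise. With \eqref{dis}, this gives
\begin{equation}\label{lyap}
|\sA_x\rho_p(y)|\lesssim1,\qquad \sL\rho_p\le C-c\rho_p .
\end{equation}

To obtain $C^2$ solutions, we truncate the drift and add a small viscosity. Let
$\pi_n$ be the nearest point projection onto $B_n$, and set
\[
\sL^n_x:=\tfrac1n\Delta+b(\pi_nx)\cdot\nabla+\sA_x,\qquad \sL^nf(x):=\sL^n_xf(x).
\]
Since $\pi_n$ is $1$-Lipschitz, the first bound in \eqref{freeze} holds for
$\sL^n$, uniformly in $n$. Also $|\sL^n\rho_m|\lesssim\rho_m$.

Suppose that a $C^2$ function $w$, with $w/\rho_\ell$ bounded, attains its global
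maximum at $x$. Then $\nabla w(x)=0$ and $\Delta w(x)\le0$, so the bound $k\ge c$
yields
\begin{equation}\label{mp}
-\sL^nw(x)\ge c\int_{\R^d}\frac{w(x)-w(y)}{|x-y|^{d+\alpha}}\dif y\ge0 .
\end{equation}

\begin{lemma}\label{exist}
For $\lambda\in(0,1)$ and $n\ge1$ there is $u\in\bC^2$ with
\begin{equation}\label{res}
\lambda u-\sL^nu=g,\qquad \lambda\|u\|_\infty\le\|g\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
In this proof only, constants may depend on $\lambda$ and $n$. Fix
$s\in(0,\gamma\wedge(2-\alpha))$, so that $g\in\bC^s$. Classical Schauder theory
says that $\lambda-\frac1n\Delta$ is an isomorphism from $\bC^{2+s}$ onto $\bC^s$
\cite[Chapter 4]{K96}. The operator $\mathscr B:=\sL^n-\frac1n\Delta$ is of lower
order: $\|\mathscr Bv\|_{\bC^s}\le C\|v\|_{\bC^2}$. This holds because its
coefficients are bounded in $\bC^s$ and
\[
|\delta^{(2)}_zv(x)-\delta^{(2)}_zv(y)|\le
C\|v\|_{\bC^2}|x-y|^s\big(|z|^{2-s}\wedge1\big).
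\]

Let $T_t:=\lambda-\frac1n\Delta-t\mathscr B$ for $t\in[0,1]$, and let
$v\in\bC^{2+s}$, $r>0$. The functions $\Delta\rho_m$ and $\mathscr B\rho_m$ are
bounded. So at a maximum point of $w=\pm v-r\rho_m$ we have
$\lambda w\le T_tw\le\|T_tv\|_\infty+Cr$. Letting $r\to0$ gives
$\lambda\|v\|_\infty\le\|T_tv\|_\infty$. Moreover,
\[
\|v\|_{\bC^{2+s}}\le C\big(\|T_tv\|_{\bC^s}+\|v\|_{\bC^2}\big).
\]
Interpolating $\bC^2$ between $\bC^0$ and $\bC^{2+s}$, we get
$\|v\|_{\bC^{2+s}}\le C\|T_tv\|_{\bC^s}$, uniformly in $t$. By the method of
continuity \cite[Theorem 5.2]{GT83}, $T_1$ maps onto $\bC^s$.
\end{proof}

From now on $u$ is this solution, and $n$ is so large that
$n^m\ge2\|g\|_\infty/\lambda$.

\subsection{Oscillation estimate}

\begin{lemma}\label{osc}
For all $x,z\in\R^d$, we have $|u(x+z)-u(x)|\lesssim\rho_m(x)\rho_\ell(z)$.
\end{lemma}

\begin{proof}
Define
\[
\Psi(x,y):=\rho_m(x)+\rho_m(y)+
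\begin{cases}\rho_1(x-y)&\text{in Case 1},\\0&\text{in Case 2}.\end{cases}
\]
Then $|g(x)-g(y)|\le\Psi(x,y)\lesssim\rho_m(x)\rho_\ell(x-y)$. Let $\sG$ be the sum
of $\sL^n$ acting on $x$ and $\sL^n$ acting on $y$. There are constants
$c_0\in(0,1]$ and $C_0$ such that
\[
\sG\Psi\le C_0-c_0\Psi\quad\text{on }B_n\times B_n.
\]
For $\rho_m(x)+\rho_m(y)$ this follows from \eqref{lyap}. For the extra term
$\rho_1(x-y)$ in Case 1, the viscous and jump parts are bounded because $\alpha>1$.
By \eqref{mon}, the drift part is
\[
\frac{(x-y)\cdot(b(x)-b(y))}{\rho_1(x-y)}\le\kappa_1+\kappa_2-\kappa_1\rho_1(x-y).
\]

Put $K:=2/c_0$ and $w(x,y):=u(x)-u(y)-K\Psi(x,y)$. As $u$ is bounded, $w$ attains
its maximum $S$ at some point $(x,y)$. Since $\Psi$ is symmetric and at least $1$,
it suffices to show $S\le C$, and we may assume $S>0$. Then $u(x)>u(y)$ and
$\Psi(x,y)\le2\|g\|_\infty/\lambda$, so $x,y\in B_n$. By \eqref{res},
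\[
\sG w(x,y)=\lambda(u(x)-u(y))-(g(x)-g(y))-K\sG\Psi(x,y)\ge\Psi(x,y)-KC_0 .
\]
Applying \eqref{mp} in each variable gives
\[
c\int_{\R^d}\left(\frac{S-w(z,y)}{|x-z|^{d+\alpha}}
+\frac{S-w(x,z)}{|y-z|^{d+\alpha}}\right)\dif z\le KC_0-\Psi(x,y).
\]
Both numerators are nonnegative. Hence $\Psi(x,y)\le KC_0$, and so $|x|,|y|\le C$.
Restricting the integral to $B_1$, we obtain
\[
\int_{B_1}\big(2S-w(z,y)-w(x,z)\big)\dif z\le C .
\]
But $w(z,y)+w(x,z)\le u(x)-u(y)=S+K\Psi(x,y)\le S+K^2C_0$. Therefore $S\le C$.
\end{proof}

\subsection{Regularity estimate}

Fix a real Schwartz function $\phi$ whose Fourier transform
$\int e^{-iz\cdot\zeta}\phi(z)\dif z$ equals $1$ on $B_1$ and vanishes outside
$B_2$. For $j\ge0$, put $\phi_j:=2^{jd}\phi(2^j\cdot)$ and $u_j:=\phi_j*u$. Then
$\int\phi_j=1$. By scaling, for $i=0,1,2$,
\begin{equation}\label{phi}
\int|\nabla^i\phi_j|\,\rho_1\lesssim2^{ij},\qquad
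\int|\phi_j|\,\omega\rho_1\lesssim2^{-\gamma j},\qquad
|\phi_j(z)|\lesssim\frac{2^{-\alpha j}}{|z|^{d+\alpha}} .
\end{equation}

\begin{lemma}\label{reg}
We have $\sN u\lesssim\rho_m$, and
$|\lambda u_j-\sL^nu_j-g|\lesssim2^{-\gamma j}\rho_m$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Let $M:=1+\sup(\sN u/\rho_m)$, which is finite because $u\in\bC^2$. For fixed $x$,
the operator $\sL^n_x$ commutes with convolution. So \eqref{res} gives
\[
(\lambda u_j-\sL^nu_j-g)(x)
=\int\phi_j(x-y)\big[\sL^n_yu(y)-\sL^n_xu(y)+g(y)-g(x)\big]\dif y .
\]
By \eqref{freeze} and \eqref{phi},
\begin{equation}\label{comm}
|\lambda u_j-\sL^nu_j-g|\lesssim2^{-\gamma j}M\rho_m .
\end{equation}
It remains to prove $M\lesssim1$.

\medskip\noindent\emph{(High frequencies)}
For $j\ge2$, let $v_j:=u_j-u_{j-1}$ and $K_j:=\sup(|v_j|/\rho_m)$. The Fourier
transform of $\phi_j-\phi_{j-1}$ vanishes unless $2^{j-1}<|\zeta|<2^{j+1}$. Thus
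\begin{equation}\label{spec}
\phi_{j-2}*v_j=0,\qquad \phi_{j+1}*v_j=v_j .
\end{equation}
Since $v_j$ is bounded and $\rho_m\to\infty$, the supremum $K_j$ is attained at
some $x$. Changing the sign of $v_j$ if necessary, we may assume that
$w:=v_j-K_j\rho_m$ satisfies $w\le0=w(x)$. By \eqref{spec}, the last bound in
\eqref{phi}, and \eqref{mp},
\[
2^{\alpha j}K_j\,(\phi_{j-2}*\rho_m)(x)=-2^{\alpha j}(\phi_{j-2}*w)(x)
\lesssim\int\frac{-w(y)}{|x-y|^{d+\alpha}}\dif y\lesssim-\sL^nw(x).
\]
On the other hand, $v_j(x)\ge0$, so \eqref{comm} for $j$ and $j-1$ gives
\[
-\sL^nw(x)\le(\lambda v_j-\sL^nv_j)(x)+K_j\sL^n\rho_m(x)
\lesssim\big(2^{-\gamma j}M+K_j\big)\rho_m(x).
\]
As $\rho_m\ge1$ is Lipschitz, $\phi_{j-2}*\rho_m\ge\rho_m/2$ for large $j$. For
such $j$ we have shown that $2^{\alpha j}K_j\lesssim2^{-\gamma j}M+K_j$. Hence there
is $j_0=j_0(\Theta,m)$ with
\[
K_j\lesssim2^{-(\alpha+\gamma)j}M,\qquad j\ge j_0 .
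\]
By \eqref{spec} and \eqref{phi}, $|\nabla^iv_j|\lesssim2^{ij}K_j\rho_m$ for
$i=0,1,2$. In particular,
\[
|\delta^{(2)}_zv_j(y)|\lesssim K_j\,\rho_m(y)\rho_m(z)\big(1\wedge|2^jz|^2\big).
\]
Integrating in $z$ and using $m<\alpha$, we find that for $j\ge j_0$,
\begin{equation}\label{high}
\sN v_j\lesssim(2^j+2^{\alpha j})K_j\rho_m\lesssim2^{-\tau j}M\rho_m,
\qquad \tau:=\gamma-(1-\alpha)_+>0 .
\end{equation}

\medskip\noindent\emph{(Low frequencies)}
Let $J\ge j_0$. The derivatives of $\phi_J$ have integral zero, so Lemma \ref{osc}
and \eqref{phi} give, for $i=1,2$,
\[
|\nabla^iu_J(x)|=\Big|\int\nabla^i\phi_J(z)\big(u(x-z)-u(x)\big)\dif z\Big|
\lesssim4^J\rho_m(x).
\]
They also give
\begin{equation}\label{oscj}
|u_j(x+z)-u_j(x)|\lesssim\rho_m(x)\rho_\ell(z),\qquad j\ge0.
\end{equation}
In \eqref{defN}, use the first bound for $|z|\le1$ and the second for $|z|>1$.
Since $\ell<\alpha$, we get $\sN u_J\lesssim4^J\rho_m$.

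\medskip
Finally, $u_j\to u$ and $\nabla u_j\to\nabla u$ pointwise. By Fatou's lemma,
$\sN u\le\sN u_J+\sum_{j>J}\sN v_j$. With \eqref{high}, this yields
\[
M\le C4^J+C2^{-\tau J}M,
\]
where $C$ does not depend on $J$. Choose $J$ with $C2^{-\tau J}\le\frac12$.
\end{proof}

\subsection{The Stein/Poisson equation}

\begin{theorem}\label{poisson}
For every $\delta\in(0,1)$ there is $f\in\bC^2$ such that
\begin{equation}\label{approx}
|\sL f+\bar g|\le\delta\rho_\ell,\qquad |f|\le C\rho_\ell,\qquad \sN f\le C\rho_m,
\end{equation}
where $C=C(\Theta,m)$ does not depend on $\delta$ or $g$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and $j$, and recall that $u$ depends on $n$. Put $f_n:=u_j-u_j(0)$
and $a_n:=\lambda u_j(0)$. By \eqref{oscj}, Lemma \ref{reg}, and the inequality
$\sN u_j\le|\phi_j|*\sN u$,
\[
|f_n|\lesssim\rho_\ell,\qquad \sN f_n\lesssim\rho_m,\qquad
|\sL^nf_n+g-a_n|\lesssim(\lambda+2^{-\gamma j})\rho_\ell .
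\]
Since $\|u\|_\infty\le\|g\|_\infty/\lambda$, the sequence $(f_n,a_n)$ is bounded in
$\bC^3\times\R$. Along a subsequence, $a_n\to a$ and $f_n\to f$ in
$C^2_{\rm loc}$, with $f\in\bC^2$. By dominated convergence, $\sL^nf_n\to\sL f$ and
$\sN f_n\to\sN f$ pointwise. Thus $f$ satisfies the last two bounds in
\eqref{approx}, and
\[
|\sL f+g-a|\lesssim(\lambda+2^{-\gamma j})\rho_\ell .
\]
By Lemma \ref{moments}, $\mu(\rho_\ell)\lesssim1$, so $\sL f\in L^1(\mu)$. It\^o's
formula for the stationary solution of \eqref{sde} then gives $\mu(\sL f)=0$.
Hence $|\mu(g)-a|\lesssim\lambda+2^{-\gamma j}$, and we may replace $a$ by $\mu(g)$
in the last display. Now take $\lambda$ small and $j$ large.
\end{proof}

\section{Proof of main results}\label{sec3}

Let $\eta<\eta_0$, with $\eta_0$ from Lemma \ref{moments}. Fix $g\in\Lip$ and
$\delta\in(0,1)$, and take $f$ from Theorem \ref{poisson}; the exponent $m$ is
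chosen below. Let $\xi\sim\mu_\eta$ be independent of $L$. For $s\in[0,\eta]$, set
\[
Z_s:=\xi+sb(\xi)+\sigma(\xi)L_s,\qquad U:=\eta\rho_1(\xi).
\]
Then $Z_\eta\sim\mu_\eta$, and
\begin{equation}\label{incr}
|Z_s-\xi|\lesssim U+|L_s|,\qquad \rho_1(Z_s)\lesssim\rho_1(\xi)\rho_1(L_s).
\end{equation}
Put $D_s:=\bar g(\xi)+\sL_\xi f(Z_s)$. It\^o's formula, conditionally on $\xi$,
gives
\begin{equation}\label{ito}
\bar g(\xi)=\frac1\eta\int_0^\eta\E[D_s\,|\,\xi]\,\dif s
-\frac1\eta\E\big[f(Z_\eta)-f(\xi)\,\big|\,\xi\big].
\end{equation}
We can also write
\begin{equation}\label{defD}
D_s=\big[g(\xi)-g(Z_s)\big]+\big[\sL_\xi f(Z_s)-\sL_{Z_s}f(Z_s)\big]
+(\sL f+\bar g)(Z_s).
\end{equation}
So \eqref{freeze} and \eqref{approx} imply
\begin{equation}\label{Dbound}
|D_s|\lesssim\omega(Z_s-\xi)\rho_m(Z_s)+\delta\rho_\ell(Z_s).
\end{equation}
Recall that $L_s$ has the law of $s^{1/\alpha}L_1$, and that
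$\mathbb P(|L_1|>r)\lesssim r^{-\alpha}$.

\begin{proof}[Proof of Theorem \ref{main}, and of Theorem \ref{main1} for $\alpha>1$]
Choose $m:=(\alpha-1)/2$, so that $1+m<\alpha$. Since $\eta\le\eta^{1/\alpha}$, we
have $U+s^{1/\alpha}|L_1|\le2\eta^{1/\alpha}\rho_1(\xi)\rho_1(L_1)$. By
\eqref{incr}, \eqref{Dbound}, scaling and Lemma \ref{moments},
\[
\E|D_s|\lesssim(\eta^{\gamma/\alpha}+\delta)\,\E\rho_{1+m}(\xi)\,\E\rho_{1+m}(L_1)
\lesssim\eta^{\gamma/\alpha}+\delta .
\]
The last term of \eqref{ito} has mean zero, because $Z_\eta$ and $\xi$ have the
same law. Hence $|\mu_\eta(\bar g)|\lesssim\eta^{\gamma/\alpha}+\delta$. Let
$\delta\to0$ and use \eqref{dual}. In Theorem \ref{main}, $\gamma=1$.
\end{proof}

For $\alpha\le1$ the drift $b(\xi)$ is not integrable, so we damp large values of
$\xi$ before taking expectations.

\begin{proof}[Proof of Theorem \ref{main1} for $\alpha\le1$]
Here $\ell=m$ and $|\bar g|\le1$. Choose
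\[
\beta:=\alpha-\frac{\alpha\eps}{1+\alpha}\in(\alpha-\eps,\alpha),\qquad
m:=\frac{\alpha-\beta}2,\qquad \theta:=\gamma\wedge\beta .
\]
Since $\beta+m<\alpha$, Lemma \ref{moments} and scaling give, for $q\in[0,\beta]$
and $s\le\eta$,
\begin{equation}\label{mom}
\E[U^q\rho_m(\xi)]\lesssim\eta^q,\qquad
\E[|L_s|^q\rho_m(L_s)]\lesssim\eta^{q/\alpha}\le\eta^q.
\end{equation}
Integrating the tail bound $\mathbb P(|L_s|>r)\lesssim sr^{-\alpha}$ gives
\begin{equation}\label{tail}
\E[\rho_m(L_s)\mathbf 1_{|L_s|>1}]\lesssim\eta .
\end{equation}
Let $\chi:=(1+\eta\rho_1)^{-1}$. Then $\chi(\xi)=1/(1+U)$, so
\begin{equation}\label{chi}
1-\chi(\xi)=\chi(\xi)U\le U^\beta,\qquad \chi(\xi)(U^\gamma+U)\le2U^\theta .
\end{equation}
Multiply \eqref{ito} by $\chi(\xi)$ and take expectations. By stationarity,
$\E(\chi f)(\xi)=\E(\chi f)(Z_\eta)$. Therefore
\begin{align*}
\mu_\eta(\bar g)&=\E\big[(1-\chi(\xi))\bar g(\xi)\big]
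+\frac1\eta\int_0^\eta\E[\chi(\xi)D_s]\,\dif s
+\frac1\eta\E\big[(\chi(Z_\eta)-\chi(\xi))f(Z_\eta)\big]\\
&=:I_1+I_2+I_3 .
\end{align*}

For $I_1$, \eqref{chi} and \eqref{mom} give $|I_1|\le\E U^\beta\lesssim\eta^\beta$.

For $I_2$, we use \eqref{Dbound} when $|L_s|\le1$. When $|L_s|>1$ we use
$|D_s|\lesssim\rho_1(\xi)\rho_m(Z_s)=\eta^{-1}U\rho_m(Z_s)$, which follows from the
definition of $D_s$ and the second bound in \eqref{freeze}. With \eqref{incr} and
\eqref{chi}, we get
\[
\chi(\xi)|D_s|\lesssim\big(U^\theta+|L_s|^\theta+\delta\big)\rho_m(\xi)
+\eta^{-1}U^\beta\rho_m(\xi)\rho_m(L_s)\mathbf 1_{|L_s|>1}.
\]
By independence, \eqref{mom} and \eqref{tail},
$|I_2|\lesssim\eta^\theta+\delta+\eta^\beta$.

For $I_3$, note that $\chi(y)-\chi(x)=\eta\chi(x)\chi(y)(\rho_1(x)-\rho_1(y))$.
Hence
\[
|\chi(Z_\eta)-\chi(\xi)|\le1\wedge\big(\eta\chi(\xi)|Z_\eta-\xi|\big)
\lesssim\eta U^\beta+\eta^\beta|L_\eta|^\beta .
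\]
Since $|f(Z_\eta)|\lesssim\rho_m(\xi)\rho_m(L_\eta)$, independence and \eqref{mom}
give
\[
|I_3|\lesssim\eta^\beta+\eta^{\beta+\beta/\alpha-1}=\eta^\beta+\eta^{\alpha-\eps}.
\]

Altogether $|\mu_\eta(\bar g)|\lesssim\eta^{\gamma\wedge(\alpha-\eps)}+\delta$. Let
$\delta\to0$ and use \eqref{dual}.
\end{proof}

\appendix

\section{Moments of the invariant measures}\label{app}

The following Lyapunov argument is standard; compare \cite[Appendix A]{CXZZ}. From
Section \ref{sec2} it uses only \eqref{lyap}.

\begin{lemma}\label{moments}
Assume $(\mathbf H^\gamma)$ and \eqref{dis}. There is
$\eta_0=\eta_0(\Theta)\in(0,1)$ such that, for $\eta\in(0,\eta_0)$, the chain
\eqref{em} has a unique invariant probability measure $\mu_\eta$, and
\[
\mu(\rho_p)+\mu_\eta(\rho_p)\le C(\Theta,p),\qquad p\in(0,\alpha).
\]
\end{lemma}

\begin{proof}
By \eqref{dis} and $|b|\lesssim\rho_1$, there is
$\eta_0(\Theta)<1\wedge\kappa_1^{-1}$ such that
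\[
\rho_2(x+\eta b(x))\le(1-\kappa_1\eta)\rho_2(x)+C\eta,\qquad\eta<\eta_0.
\]
The concave function $t^{p/2}$ lies below its tangent at $t=\rho_2(x)$. Hence
\[
\rho_p(x+\eta b(x))\le(1-\tfrac p2\kappa_1\eta)\rho_p(x)+C\eta.
\]
It\^o's formula, localization and the first bound in \eqref{lyap} give
$\E\rho_p(y+\sigma(x)L_\eta)\le\rho_p(y)+C\eta$. Iterating, for $Y_0=x$ we obtain
\begin{equation}\label{iter}
\E\rho_p(Y_k)\le e^{-ck\eta}\rho_p(x)+C .
\end{equation}
The chain is Feller, so \eqref{iter} and the Krylov--Bogoliubov theorem provide an
invariant probability measure $\mu_\eta$. It is unique because the transition
density is strictly positive. For $R>0$, invariance and \eqref{iter} give
\[
\mu_\eta(\rho_p\wedge R)\le\mu_\eta\big((e^{-ck\eta}\rho_p+C)\wedge R\big).
\]
Letting $k\to\infty$ and then $R\to\infty$ shows that $\mu_\eta(\rho_p)\le C$.

For $X_0=x$, It\^o's formula, localization and the second bound in \eqref{lyap} give
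$\E\rho_p(X_t)\le e^{-ct}\rho_p(x)+C$. The same truncation then yields
$\mu(\rho_p)\le C$.
\end{proof}

\end{document}
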